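# Cube-root rates for random approximations in multiobjective programming with a probabilistic constraint – with an application to portfolio optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** A probabilistic constraint of a multiobjective problem is replaced by its empirical counterpart, based on $n$ independent observations. Put $h_n=(\log n/n)^{1/3}$. Suppose that the objectives are smooth and that the constraint is smooth, of Vapnik–Chervonenkis type, and transversal to the faces of a polytope. Then, up to $O(h_n)$ in Hausdorff distance, sampling the constraint moves the efficiency set and the solution set no further than a perturbation of the objectives of Lipschitz norm $O(h_n)$ can. Convexity is not needed for this. For the Markowitz model with a shortfall constraint we obtain the almost sure rate $h_n$ at all but finitely many probability levels. Here we assume absolutely continuous quasi-concave returns with third moments, a convex constraint set with a Slater point, and a growth condition. For the solution sets this order is exact if the constraint binds along an arc in a face of dimension at least three. On twice differentiable, nondegenerate arcs the largest error, divided by $h_n$, converges almost surely to a constant, which we identify.

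**Keywords:** multiobjective programming, probabilistic constraints, stability, rate of convergence, Markowitz model

## 1. Introduction

A probabilistic constraint is rarely known exactly. In applications the probability is replaced by a relative frequency, and the efficient decisions of the resulting problem are reported in place of the true ones. One would like to know how far apart the two sets are.

Vogel (1999, Theorems 4.2–4.4) gave a qualitative answer, building on Sawaragi et al. (1985). Suppose that the objectives converge continuously and the constraint sets converge within a compact set, almost surely (a.s.). Then the efficiency sets converge a.s., provided that all weakly efficient points of the true problem are efficient. The solution sets converge if, in addition, different solutions have different values. She applied this to the Markowitz model with a shortfall constraint. These theorems give no rate.

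Fliege and Xu (2011) and Bonnel and Collonge (2014) later studied sample average approximations of vector-valued objectives, and Vogel (2017) derived confidence sets for efficient points and solutions. Under quadratic growth, arguments based on the supremum norm of the sampling error bound the error of the solutions by the square root of that norm, essentially $n^{-1/4}$. See Henrion and Römisch (2004) for probabilistic constraints with one objective, and Nguyen et al. (2026) for discontinuous sample objectives. For the Hausdorff distance of efficient sets under an empirical probabilistic constraint, we know of no better published rate and of no lower bound.

With $h_n=(\log n/n)^{1/3}$, we prove the following.

- Under smoothness, transversality and a Vapnik–Chervonenkis condition, the Hausdorff errors are bounded in terms of stability moduli of the true problem (Theorem 4.3). The constraint contributes $O(h_n)$ to their argument. The moduli tend to zero under Vogel's conditions, and they are linear for convex problems with uniform quadratic growth.
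- In the Markowitz model the required smoothness follows from Vogel's assumptions on the distribution (Lemma 3.1). With third moments, convexity, a Slater point and a growth condition, both errors are $O(h_n)$ a.s. at all but finitely many levels (Corollary 4.1). Example 4.1 shows that Proposition 4.1 of Vogel (1999) also needs an additional condition.
- For the solution sets of that model the order $h_n$ is exact when the constraint binds along an arc in a face of dimension at least three (Theorem 5.1). On twice differentiable, nondegenerate arcs the normalized error has an a.s. limit (Theorem 5.2).

Several ingredients are borrowed. The mechanism behind the exponent $1/3$ is that of Kim and Pollard (1990) for a single criterion. The order $h_n$ is known for the uniform error of monotone estimators (Durot et al., 2012). Lemma 5.1 and its proof by blocking and Poissonization are modelled on Deheuvels and Mason (1992). The distance penalties in Theorem 4.2 follow the idea of Ekeland (1974).

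Section 2 introduces the model and Section 3 the portfolio problem. Upper bounds are proved in Section 4, lower bounds and the limit in Section 5. Section 6 collects the conclusions.

## 2. Mathematical model

Let $X\subset\mathbb R^p$ be a polytope, $M$ a multifunction from $\mathbb R^p$ to $\mathbb R^d$ with closed graph, and $\eta\in(0,1)$. Let $\rho_1,\rho_2,\dots$ be independent with law $P_o$, and let $P_n$ be the empirical measure of the first $n$ terms. The true problem is
$$\min_{x\in\Gamma_o}\mathbf f_o(x),\qquad \Gamma_o=\{x\in X:g_o(x)\le0\},\qquad g_o(x)=\eta-P_o(M(x)).$$
The approximate problem is obtained by replacing the index $o$ with $n$. Throughout, $\Gamma_o\neq\emptyset$, $g_o$ is continuous, the $\mathbb R^r$-valued function $\mathbf f_o$ has a Lipschitz derivative near $X$, and the random functions $\mathbf f_n$ are Lipschitz on $X$. The sets $\Gamma_n$ are compact.

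Vector inequalities are understood componentwise. The solution set $S_o$ consists of those $x\in\Gamma_o$ for which no $x'\in\Gamma_o$ has $\mathbf f_o(x')\le\mathbf f_o(x)$ and $\mathbf f_o(x')\ne\mathbf f_o(x)$. For the weak solution set $S_o^W$ only $\mathbf f_o(x')<\mathbf f_o(x)$ is excluded. We put $E_o=\mathbf f_o(S_o)$ and $W_o=\mathbf f_o(S_o^W)$, and define $S_n,S_n^W,E_n,W_n$ likewise. We often use *external stability*: for a continuous objective on a compact set, every feasible value is $\ge$ some efficient value.

The space $\mathbb R^p$ carries the Euclidean norm and $\mathbb R^r$ the maximum norm. We write $d_H$ for the Hausdorff distance and $\mathbf 1=(1,\dots,1)^T$. By $\|\phi\|_*$ we mean the larger of the supremum norm and the Lipschitz constant of $\phi$, taken on $X$ or on $\Gamma_o$ according to its domain. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

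Put $Z=\{x\in X:g_o(x)=0\}$ and $\Delta_n=g_n-g_o$. We use two assumptions.

**(A1)** The sets $M(x)$ form a Vapnik–Chervonenkis class, and $P_o(M(x)\triangle M(x'))\le C\|x-x'\|$ on an open neighbourhood $\mathcal U$ of $Z$.

**(A2)** $g_o$ has a Lipschitz gradient near $Z$. For no $z\in Z$ is $\nabla g_o(z)$ orthogonal to the smallest face of $X$ containing $z$.

LEMMA 2.1 *Under (A1), outside an event of probability at most $2n^{-2}$,*
$$\sup|\Delta_n|\le Ch_n^{3/2},\qquad |\Delta_n(x)-\Delta_n(x')|\le C\big(h_n^{3/2}\|x-x'\|^{1/2}+h_n^3\big)\quad(x,x'\in\mathcal U).\tag{1}$$
*In particular, (1) holds a.s. for all large $n$.*

*Proof.* The class of all sets $M(x)$ and $M(x)\setminus M(x')$ has polynomial shatter coefficients $s(n)$. Put $t^2=4\log(4n^2s(2n))/n\le Ch_n^3$. The relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) state that each of
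$$P_o(Q)-P_n(Q)\le t\sqrt{P_o(Q)},\qquad P_n(Q)-P_o(Q)\le t\sqrt{P_n(Q)}$$
holds for all $Q$ in the class with probability at least $1-n^{-2}$. Together they give $|P_n(Q)-P_o(Q)|\le t\sqrt{P_o(Q)}+t^2$, and (1) follows. ■

## 3. The Markowitz model with a shortfall constraint

Let $\rho$ be the vector of returns of $p\ge2$ assets, with law $P_o$, mean $\mu$ and covariance matrix $B$. Let $\alpha>0$ be a target return. The model is given by
$$X=\{x\ge0:\mathbf 1^Tx\le1\},\qquad M(x)=\{\zeta:x^T\zeta\ge\alpha\},\qquad \mathbf f_o(x)=(-\mu^Tx,\;x^TBx)^T.$$
In $\mathbf f_n$ the sample mean and the sample covariance matrix are used. As in Vogel (1999), we assume:

**(D)** $P_o$ is absolutely continuous and quasi-concave, $\mathbb E\|\rho\|^2<\infty$, and $\mu>0$.

Then $B$ is positive definite and $g_o$ is continuous. If $\mathbb E\|\rho\|^3<\infty$, the Marcinkiewicz–Zygmund strong law with exponent $3/2$ gives
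$$\|\mathbf f_n-\mathbf f_o\|_*=o(h_n)\quad\text{a.s.}\tag{2}$$
By Borell (1975), (D) implies that $P_o$ has a density $\varphi$ which vanishes outside an open convex set $O$ and equals $V^{-p}$ on $O$, with $V$ positive and convex.

LEMMA 3.1 *Under (D), assumption (A1) holds and $g_o$ has a Lipschitz gradient near $Z$. If $x\to z\in Z$ and $h\downarrow0$, then*
$$h^{-1}P_o\big(M(x+hu)\triangle M(x)\big)\to\Lambda_z(u):=\frac1{\|z\|}\int_{\{z^T\zeta=\alpha\}}|u^T\zeta|\,\varphi(\zeta)\,d\zeta,\tag{3}$$
*where the integral is a surface integral. The function $\Lambda_z$ is a norm, and $z^T\nabla g_o(z)<0$.*

*Proof.* We have $\inf V>0$. Otherwise, by convexity, each set $\{V<t\}$ with small $t$ would contain a ball of radius $ct$, and $\int V^{-p}=p\int_0^\infty t^{-p-1}\operatorname{vol}\{V<t\}\,dt$ would be infinite.

Fix $z\in Z$. Since $0<\eta<1$, there are $\zeta_\pm\in O$ with $z^T\zeta_-<\alpha<z^T\zeta_+$. For unit vectors $\theta$ put $\varphi_\theta(t)=\varphi(\zeta_-+t\theta)$, and let $\kappa=V(\zeta_-)/\inf V$. For $0<\lambda\le1$,
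$$V(\zeta_-+\lambda t\theta)\le(\lambda+(1-\lambda)\kappa)V(\zeta_-+t\theta)\le\lambda^{-\kappa}V(\zeta_-+t\theta).$$
Hence $t^{-p\kappa}\varphi_\theta(t)$ is nonincreasing. The function $R(\theta)=\int_0^\infty(t^p+t^{p+1})\varphi_\theta(t)\,dt$ is integrable over the sphere by (D). Restricting its defining integral to $[t/2,t]$ shows that $(t^{p+1}+t^{p+2})\varphi_\theta(t)\le CR(\theta)$.

Define $\Psi_\theta(s)=\int_{\{t>0:\,ts\ge1\}}t^{p-1}\varphi_\theta(t)\,dt$. This function vanishes for $s\le0$, and for $s>0$
$$0\le\Psi_\theta'(s)=s^{-p-1}\varphi_\theta(1/s)\le CR(\theta)\min\{1,s\}.\tag{4}$$
Moreover, $s^{p\kappa+p+1}\Psi_\theta'(s)$ is nondecreasing. So $\Psi_\theta''\ge-C\Psi_\theta'/s\ge-CR(\theta)$ on $(0,\infty)$ in the sense of distributions. By (4), $\Psi_\theta'$ has no jump at $0$. Thus $\Psi_\theta(s)+CR(\theta)s^2$ is convex on $\mathbb R$.

The map $y(x)=x/(\alpha-x^T\zeta_-)$ is a smooth diffeomorphism near $z$, and $\zeta_-+t\theta\in M(x)$ if and only if $t\,y(x)^T\theta\ge1$. Polar coordinates give $P_o(M(x))=\int\Psi_\theta(y(x)^T\theta)\,d\theta$ and
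$$P_o(M(x)\triangle M(x'))=\int\big|\Psi_\theta(y(x)^T\theta)-\Psi_\theta(y(x')^T\theta)\big|\,d\theta.\tag{5}$$
Thus $P_o(M(x))$ is a Lipschitz, semiconvex function of $y$, and hence is semiconvex in $x$ near $z$. The same argument with centre $\zeta_+$ shows that $1-P_o(M(x))$ is semiconvex. A function that is both semiconvex and semiconcave has a locally Lipschitz gradient (Cannarsa and Sinestrari, 2004, Corollary 3.3.8). Half-spaces form a Vapnik–Chervonenkis class, so (4), (5) and the compactness of $Z$ yield (A1).

The hyperplane $\{z^T\zeta=\alpha\}$ meets $O$, so it meets $\partial O$ in a set of surface measure zero. Hence $\Psi_\theta'$ is continuous at $y(z)^T\theta$ for almost all $\theta$. By dominated convergence, the limit in (3) is $\int\Psi_\theta'(y(z)^T\theta)\,|\theta^TDy(z)u|\,d\theta$. The substitution $\zeta=\zeta_-+\theta/(y(z)^T\theta)$ turns this into $\Lambda_z(u)$.

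Since $\alpha\ne0$, every nonempty relatively open part of the hyperplane spans $\mathbb R^p$, so $\Lambda_z$ is a norm. Finally, $M(z)\subset M((1+h)z)$ gives $z^T\nabla g_o(z)=-\Lambda_z(z)$. ■

The usual convexity theorem for quasi-concave measures does not cover the shortfall constraint, because $\alpha-x^T\zeta$ is not jointly quasi-convex in $(x,\zeta)$. We therefore assume convexity of $\Gamma_o$ where it is needed. It holds for symmetric log-concave laws and $\eta\ge1/2$ (Lagoa et al., 2005).

EXAMPLE 3.1 Let $p=3$, $\eta=3/4$ and $\rho=\mu+U_0b+\frac14(U_1,U_2,U_3)^T$, where $\mu>0$, $b\ge\mathbf 1$, and the $U_i$ are independent and uniform on $[-1,1]$. This law is log-concave and satisfies (D), and $x^TBx=\frac13\big((b^Tx)^2+\|x\|^2/16\big)$. With $t=(\alpha-\mu^Tx)/b^Tx$ we have $P_o(M(x))=(1-t)/2$ whenever $|t|\le3/4$. Hence $g_o$ is smooth near $Z$, and
$$\Gamma_o=\{x\in X:(\mu-b/2)^Tx\ge\alpha\}.$$

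## 4. Rates for the constraint sets, the efficiency sets and the solution sets

### 4.1. Moduli of stability

DEFINITION 4.1 *For $\phi:\Gamma_o\to\mathbb R^r$ let $S(\phi)$ be the solution set of $\min_{\Gamma_o}(\mathbf f_o+\phi)$. Put*
$$m_S(\varepsilon)=\sup_{\|\phi\|_*\le\varepsilon}d_H(S(\phi),S_o),\qquad m_E(\varepsilon)=\sup_{\|\phi\|_*\le\varepsilon}d_H\big(\mathbf f_o(S(\phi)),E_o\big).$$

These moduli depend on the true problem only, and $m_E\le Cm_S$. Call $w\in\mathbb R^r_+$ a *weight* if $\mathbf 1^Tw=1$. The uniform growth condition reads as follows.

**(G)** $\Gamma_o$ and the components of $\mathbf f_o$ are convex. There is $c_0>0$ such that every weight $w$ has a point $x_w\in\Gamma_o$ with $w^T(\mathbf f_o(x)-\mathbf f_o(x_w))\ge c_0\|x-x_w\|^2$ for all $x\in\Gamma_o$.

LEMMA 4.1 *i) If $W_o=E_o$, then $m_E(0+)=0$. If $\mathbf f_o$ is also one-to-one on $S_o$, then $m_S(0+)=0$.*

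*ii) Under (G), $S_o=\{x_w: w\text{ a weight}\}$ and $m_S(\varepsilon)\le\varepsilon/c_0$.*

*Proof.* i) Let $\|\phi_k\|_*\to0$. Cluster points of the sets $S(\phi_k)$ belong to $S_o^W=S_o$. For $x\in S_o$, external stability gives $x_k\in S(\phi_k)$ with $(\mathbf f_o+\phi_k)(x_k)\le(\mathbf f_o+\phi_k)(x)$. Every cluster point of $(x_k)$ has the value $\mathbf f_o(x)$. Both claims follow by compactness.

ii) Each $x_w$ is the unique minimizer of a weighted sum, so $x_w\in S_o$. Let $\|\phi\|_*\le\varepsilon$ and $x\in S(\phi)$. The convex functions $f_o^j(\cdot)-f_o^j(x)+\varepsilon\|\cdot-x\|$ are nowhere simultaneously negative on $\Gamma_o$. By separation, their combination with some weight $w$ is nonnegative there. At $x_w$ this gives $c_0\|x-x_w\|^2\le\varepsilon\|x-x_w\|$. The case $\varepsilon=0$ identifies $S_o$.

Conversely, given $w$, choose $x\in S(\phi)$ with $(\mathbf f_o+\phi)(x)\le(\mathbf f_o+\phi)(x_w)$. Multiplying by $w^T$ gives the same inequality. ■

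The hypotheses in i) are the conditions on the true problem required by Theorems 4.2–4.4 of Vogel (1999).

### 4.2. Constraint sets

A small deformation of $\Gamma_o$ approximates $\Gamma_n$ to second order.

THEOREM 4.1 *Assume (A2), and let $\mathcal U$ be an open neighbourhood of $Z$. There are $\varepsilon_0,C>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and*
$$|\Delta_n|\le\varepsilon\ \text{ on }X,\qquad|\Delta_n(x)-\Delta_n(x')|\le\varepsilon\|x-x'\|+\varepsilon^2\ \text{ on }X\cap\mathcal U,\tag{6}$$
*then there is $T:X\to X$ with $\|T-\mathrm{id}\|_*\le C\varepsilon$ and $d_H(T(\Gamma_o),\Gamma_n)\le C\varepsilon^2$.*

*Proof.* If $Z=\emptyset$, take $T=\mathrm{id}$. Otherwise choose for each $z\in Z$ a vector $v_z$, parallel to the smallest face containing $z$, with $\nabla g_o(z)^Tv_z>0$. Choose a closed ball around $z$ on which this inequality persists, $\nabla g_o$ is Lipschitz, and the inequalities of $X$ that are inactive at $z$ stay inactive.

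The interiors of finitely many balls cover $Z$. Take Lipschitz functions $\chi_i\ge0$ supported in them, with $\sum\chi_i\le1$ and with equality near $Z$. The field $Y=\sum\chi_iv_i/(\nabla g_o^Tv_i)$ is Lipschitz. By convexity of $X$, we have $x+tY(x)\in X$ for all $x\in X$ and uniformly small $|t|$. For a small $\gamma>0$ we have $\{x\in X:|g_o(x)|\le2\gamma\}\subset\mathcal U$ and
$$g_o(x+tY(x))=g_o(x)+t+O(t^2)\qquad\text{if }|g_o(x)|\le\gamma.\tag{7}$$

Define
$$s(x)=\min\Big\{\varepsilon,\ \inf_{x'\in X\cap\mathcal U}\big(\Delta_n(x')+\varepsilon\|x-x'\|\big)\Big\},\qquad T(x)=x-s(x)Y(x).$$
By (6), $\|s\|_*\le\varepsilon$, and $0\le\Delta_n-s\le\varepsilon^2$ on $X\cap\mathcal U$. In particular $\|T-\mathrm{id}\|_*\le C\varepsilon$. Put $a=K\varepsilon^2$, where $K$ is large and $\varepsilon_0\le1/K$. Since $a\le\varepsilon$, the remainders in the next two displays do not depend on $K$.

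For $x\in\Gamma_o$ let $x'=T(x)-aY(x)$. If $g_o(x)\ge-\gamma$, then (7) gives
$$g_n(x')=g_o(x)-s(x)-a+s(x')+O(\varepsilon^2)\le-a+O(\varepsilon^2)\le0.$$
If $g_o(x)<-\gamma$, then $g_n(x')\le0$ by uniform continuity of $g_o$. So $x'\in\Gamma_n$.

For $x'\in\Gamma_n$ let $x=x'+(s(x')-a)Y(x')$. Note that $g_o(x')\le\varepsilon$. If $g_o(x')\ge-\gamma$, then
$$g_o(x)=g_o(x')+s(x')-a+O(\varepsilon^2)\le g_n(x')-a+O(\varepsilon^2)\le0.$$
Otherwise $g_o(x)\le0$ by uniform continuity. Finally, $T(x)-x'=s(x')Y(x')-s(x)Y(x)-aY(x')=O(\varepsilon^2)$. ■

We now examine (A2) in the Markowitz model. For $\emptyset\ne\mathcal I\subset\{1,\dots,p\}$ let $\eta_{\mathcal I}$ be the maximum of $P_o(M(x))$ over the portfolios with $\mathbf 1^Tx=1$ that use only assets in $\mathcal I$. We call these finitely many numbers the *exceptional levels*. A *Slater point* is a point $x\in X$ with $g_o(x)<0$.

PROPOSITION 4.1 *Assume (D), and let $\Gamma_o$ be convex.*

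*i) $\nabla g_o(z)^T(x-z)<0$ for every $z\in Z$ and every Slater point $x$.*

*ii) If $\eta$ is not exceptional, (A2) holds.*

*iii) If a Slater point exists, $d_H(\Gamma_n,\Gamma_o)=O(h_n^{3/2})$ a.s.*

*Proof.* i) For small $t>0$ we have $(1-t)x\in\Gamma_o$. Convexity and Lemma 3.1 give $(1-t)\nabla g_o(z)^Tx\le\nabla g_o(z)^Tz<0$, which implies the claim.

ii) If $\mathbf 1^Tz<1$, the vector $z$ is parallel to the smallest face containing $z$, and Lemma 3.1 applies. Otherwise let $\mathcal I$ be the support of $z$. Then $\eta_{\mathcal I}\ge\eta$, hence $\eta_{\mathcal I}>\eta$. So that face contains a Slater point, and i) applies.

iii) By i), moving a point near $Z$ a small fraction $t$ of the way to a fixed Slater point lowers $g_o$ by at least $ct$. By (1), this move with $t=Ch_n^{3/2}$ maps $\Gamma_o$ into $\Gamma_n$ and $\Gamma_n$ into $\Gamma_o$ for large $n$. ■

### 4.3. Efficiency sets and solution sets

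The next theorem is deterministic and holds for arbitrary nonempty compact sets $\Gamma_o,\Gamma_n\subset X$.

THEOREM 4.2 *Let $0<\varepsilon\le1$ and $T:\Gamma_o\to X$. Suppose that*
$$\|\mathbf f_n-\mathbf f_o\|_*\le\varepsilon,\qquad\|T-\mathrm{id}\|_*\le\varepsilon,\qquad d_H(T(\Gamma_o),\Gamma_n)\le\varepsilon^2.$$
*Then, with $C$ depending only on $X$ and $\mathbf f_o$,*
$$d_H(S_n,S_o)\le m_S(C\varepsilon)+C\varepsilon,\qquad d_H(E_n,E_o)\le m_E(C\varepsilon)+C\varepsilon.\tag{8}$$
*The same bounds hold with $S_n^W,W_n$ in place of $S_n,E_n$.*

*Proof.* Put $\phi_0=\mathbf f_n\circ T-\mathbf f_o$. From
$$\phi_0(x)=(\mathbf f_n-\mathbf f_o)(Tx)+\int_0^1D\mathbf f_o\big(x+t(Tx-x)\big)\,dt\,(Tx-x)$$
we get $\|\phi_0\|_*\le C\varepsilon$. Let $L=\|\mathbf f_o\|_*+1$. Call $x\in\Gamma_o$ and $x'\in\Gamma_n$ *partners* if $\|Tx-x'\|\le\varepsilon^2$. Every point of either set has a partner, and partners satisfy
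$$\|x-x'\|\le2\varepsilon,\qquad\|(\mathbf f_o+\phi_0)(x)-\mathbf f_n(x')\|\le L\varepsilon^2.$$

First let $x'\in S_n^W$ have the partner $x_0$, and put $\phi=\phi_0+\varepsilon\|\cdot-x_0\|\mathbf 1$. Choose $x\in S(\phi)$ with $(\mathbf f_o+\phi)(x)\le(\mathbf f_o+\phi)(x_0)$. If $\|x-x_0\|>2L\varepsilon$, a partner $x''$ of $x$ would satisfy $\mathbf f_n(x'')<\mathbf f_n(x')$. Hence $x'$ is within $(2L+2)\varepsilon$ of $S(\phi)$.

Next put $\phi=\phi_0+\varepsilon\operatorname{dist}(\cdot,S_n)\mathbf 1$, and let $x\in S(\phi)$ have the partner $x'$. Choose $x''\in S_n$ with $\mathbf f_n(x'')\le\mathbf f_n(x')$, and a partner $x_1$ of $x''$. Then
$$(\mathbf f_o+\phi)(x_1)-(\mathbf f_o+\phi)(x)\le\big((2L+2)\varepsilon^2-\varepsilon\operatorname{dist}(x,S_n)\big)\mathbf 1.$$
The right-hand side cannot be negative. So all of $S(\phi)$ is within $(2L+2)\varepsilon$ of $S_n$.

In both steps $\|\phi\|_*\le C\varepsilon$. Definition 4.1 and $S_n\subset S_n^W$ now give the bounds for the solution sets. Those for the efficiency sets follow from the same two steps and $\|\mathbf f_n(x')-\mathbf f_o(x)\|\le\varepsilon+L\|x-x'\|$. ■

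THEOREM 4.3 *Assume (A1) and (A2), and put $\varepsilon_n=h_n+\|\mathbf f_n-\mathbf f_o\|_*$. There are $\varepsilon_0,C>0$ such that, outside an event of probability at most $2n^{-2}$, the inequality $\varepsilon_n\le\varepsilon_0$ implies (8) with $\varepsilon=\varepsilon_n$. If also (G) holds and $\|\mathbf f_n-\mathbf f_o\|_*=O(h_n)$ a.s., then*
$$d_H(S_n,S_o)+d_H(E_n,E_o)=O(h_n)\quad\text{a.s.}\tag{9}$$

*Proof.* Since $h^{3/2}\delta^{1/2}\le h\delta+h^2$, inequality (1) implies (6) with $\varepsilon=Ch_n$. Apply Theorem 4.1, and then Theorem 4.2 with a sufficiently large multiple of $\varepsilon_n$. For (9), use Lemma 4.1 and the Borel–Cantelli lemma. ■

### 4.4. Consequences for the Markowitz model

Proposition 4.1 of Vogel (1999) asserts $W_o=E_o$ for a quasi-concave law with distinct expected returns, positive definite $B$ and a Slater point. A further condition is needed, even when $\Gamma_o$ is convex.

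EXAMPLE 4.1 In Example 3.1 take $\mu=(4,5,6)^T$, $b=(2,6,10)^T$ and $\alpha=3/2$. All the hypotheses just listed hold. The constraint is $a^Tx\ge3/2$ with $a=(3,2,1)^T=7\cdot\mathbf 1-\mu$, so $\mu^Tx\le11/2$ on $\Gamma_o$. Both $(\frac14,0,\frac34)^T$ and $(0,\frac12,\frac12)^T$ are feasible and attain this bound. Both have $b^Tx=8$, and the first has the larger norm, hence the larger variance. It is weakly efficient but not efficient.

PROPOSITION 4.2 *Assume (D), and let $\Gamma_o$ be convex with a Slater point. Each of the following implies (G).*

*a) There is $x^+\in\Gamma_o$ with $\mu^T(x^+-x)\ge c\|x-x^+\|$ on $\Gamma_o$. This holds, in particular, if a single asset has the largest mean and satisfies the shortfall constraint by itself.*

*b) $\rho$ is normal, $\eta>1/2$, and a single asset has the largest mean.*

*Proof.* If $w_2$ is bounded away from zero, strong convexity of the variance gives uniform growth. So let $w_2$ be small. In case a), $w^T(\mathbf f_o(x)-\mathbf f_o(x^+))\ge(cw_1-Cw_2)\|x-x^+\|$, which suffices.

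In case b), $\Gamma_o=\{x\in X:q(x)\ge\alpha\}$, where $q(x)=\mu^Tx-\kappa\sigma(x)$, $\sigma(x)=(x^TBx)^{1/2}$, and $\kappa>0$ is the standard normal $\eta$-quantile. By a), we may assume that the best asset $e$ is not in $\Gamma_o$. The minimizer $z$ of $w^T\mathbf f_o$ has a Kuhn–Tucker multiplier $\lambda\ge0$ with
$$w^TD\mathbf f_o(z)(x-z)\ge\lambda\nabla q(z)^T(x-z)\qquad(x\in X).$$
For $x=e$ and small $w_2$, the left-hand side is at most $-c$. Thus $\lambda$ is bounded away from zero, and $q(z)=\alpha$. For $x\in\Gamma_o$ and $t=\sigma(x)/\sigma(z)$, homogeneity gives
$$\nabla q(z)^T(x-z)=q(x)-\alpha+\kappa\frac{\sigma(x-tz)^2}{2\sigma(x)},\qquad\alpha|t-1|\le q(x)-\alpha+C\|x-tz\|.$$
Hence $\nabla q(z)^T(x-z)\ge c\|x-z\|^2$. Convexity of $w^T\mathbf f_o$ completes the proof. ■

COROLLARY 4.1 *In the Markowitz model assume (D), (G), $\mathbb E\|\rho\|^3<\infty$ and the existence of a Slater point. If $\eta$ is not exceptional, (9) holds. At the exceptional levels it holds with $(\log n/n)^{1/4}$ in place of $h_n$.*

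*Proof.* The first claim follows from (2), Lemma 3.1, Proposition 4.1 ii) and Theorem 4.3. For the second, use Proposition 4.1 iii) and Theorem 4.2 with $T=\mathrm{id}$ and $\varepsilon=Ch_n^{3/4}$. ■

## 5. Exact order and almost sure limit

This section concerns the Markowitz model under (D) and $\mathbb E\|\rho\|^3<\infty$. The first result needs no convexity of $\Gamma_o$ and no further smoothness.

THEOREM 5.1 *Let $A\subset S_o$ be a connected set with more than one point, contained in the relative interior of a face $\mathcal F$ of $X$ with $\dim\mathcal F\ge3$. Suppose that no point of $A$ is a weak solution of the problem without the shortfall constraint. Then there is $c>0$ with*
$$\liminf_{n\to\infty}h_n^{-1}d_H(S_n,S_o)\ge c\quad\text{a.s.}$$

To describe the limit, put $\xi_{z,h,u}=\chi_{M(z)}-\chi_{M(z+hu)}$, where $\chi$ denotes an indicator function. By (3) and polarization,
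$$h^{-1}\int\xi_{z,h,u}\,\xi_{z,h,u'}\,dP_o\to k_z(u,u'):=\tfrac12\big(\Lambda_z(u)+\Lambda_z(u')-\Lambda_z(u-u')\big).\tag{10}$$
Since (3) allows a moving base point, this convergence is uniform in $z\in Z$ and $k_z$ is continuous in $z$. The kernel $k_z$ is positive semidefinite.

DEFINITION 5.1 *$\mathcal K_z$ is the set of all $\psi:\mathbb R^p\to\mathbb R$ such that, for all finite families $a_i\in\mathbb R$, $u_i\in\mathbb R^p$,*
$$\Big(\sum_i a_i\psi(u_i)\Big)^2\le\tfrac23\,q_z,\qquad\text{where }\ q_z=\sum_{i,j}a_ia_jk_z(u_i,u_j).$$

This set is convex, symmetric and closed under pointwise limits. Its elements satisfy $\psi(0)=0$ and $|\psi(u)-\psi(u')|^2\le\frac23\Lambda_z(u-u')$. By the Cauchy–Schwarz inequality, it contains $\sum a_ik_z(\cdot,u_i)$ whenever $q_z\le2/3$.

Under (G) the map $w\mapsto x_w$ is continuous, and $x\mapsto\mu^Tx$ is one-to-one on $S_o$. So $S_o$ is a continuous curve $z(s)$, parametrized by the expected return $s$. Let $I$ be a compact interval of positive length. We impose the following nondegeneracy condition.

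**(N)** For all $s$ in an open interval containing $I$, the point $z=z(s)$ lies in $Z$ and in the relative interior of one fixed face $\mathcal F$, and $g_o$ is $C^2$ near $z$. Let $\mathbf F=(f_o^1,f_o^2,c^1,\dots,c^m)^T$, where $c^l\le0$ are the inequalities of $X$ that are active on $\mathcal F$. Then $D\mathbf F(z)$ has full row rank, and $\nabla g_o(z)=-D\mathbf F(z)^T\lambda(z)$ with $\lambda(z)>0$.

For such $z$ put
$$V_z=\ker D\mathbf F(z),\qquad H_z=\nabla^2g_o(z)+2\lambda_2(z)B,\qquad J_\psi(v)=\tfrac12v^TH_zv+\psi(v),$$
$$\ell(z)=\sup\{\|v\|:\ v\text{ minimizes }J_\psi\text{ on }V_z\text{ for some }\psi\in\mathcal K_z\}.$$

THEOREM 5.2 *Assume the hypotheses of Corollary 4.1, a non-exceptional level $\eta$, and (N). Then*
$$\lim_{n\to\infty}h_n^{-1}\sup\big\{\|x-z(\mu^Tx)\|:\ x\in S_n,\ \mu^Tx\in I\big\}=\sup_{s\in I}\ell(z(s))\quad\text{a.s.}$$
*The limit is finite, and it is positive if and only if $\dim\mathcal F\ge3$. If $\dim\mathcal F=3$ and $v$ is a unit vector spanning $V_z$, then*
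$$\ell(z)=\left(\frac{2\Lambda_z(v)}{(v^TH_zv)^2}\right)^{1/3}.$$

Both proofs use the rescaled increments
$$\psi_{n,z}(u)=h_n^{-2}\big(\Delta_n(z+h_nu)-\Delta_n(z)\big)=h_n^{-2}\int\xi_{z,h_n,u}\,d(P_n-P_o).$$
Convergence of these functions means uniform convergence on bounded sets.

LEMMA 5.1 *Let $A\subset Z$.*

*i) Let $A$ be a Lipschitz image of a compact interval. Then, a.s., for any $z_n\in A$ every subsequence of $(z_n,\psi_{n,z_n})$ has a further subsequence converging to some $(z,\psi)$ with $\psi\in\mathcal K_z$.*

*ii) Let $A$ be connected with more than one point, and fix $z\in A$ and $\psi\in\mathcal K_z$. Then, a.s., there are $z_n\in A$ with $z_n\to z$, $\psi_{n,z_n}\to\psi$, and $\|z_n-z\|\ge h_n$ for large $n$.*

*Proof.* By (1), a.s. for large $n$, uniformly in $z\in Z$ and bounded $u,u'$,
$$|\psi_{n,z}(u)-\psi_{n,z}(u')|\le C\big(\|u-u'\|^{1/2}+h_n\big).\tag{11}$$

i) By (11) and the Arzelà–Ascoli argument, convergent subsequences exist and have continuous limits. It remains to check Definition 5.1 for a fixed rational family $(a_i,u_i)$.

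Let $\delta>0$, $n_j=\lceil(1+\delta)^j\rceil$ and $h=h_{n_j}$. Choose a $\delta h$-net of $A$ with at most $Cn_j^{1/3}/\delta$ points. For a net point $z'$ put $\xi=\sum a_i\xi_{z',h,u_i}$ and $b=(\frac23q_{z'}+\delta)^{1/2}$. The function $\xi$ is bounded, and its second moment is $h(q_{z'}+o(1))$. Since $n_jh^3=\log n_j$, Bernstein's maximal inequality gives
$$P\Big(\max_{n\le n_j}\,n\!\int\xi\,d(P_n-P_o)\ge b\,n_jh^2\Big)\le\exp\Big(-\frac{b^2\log n_j}{2q_{z'}+o(1)}\Big)\le n_j^{-1/3-c\delta}$$
for large $j$. These bounds are summable over the nets and over $j$.

For $n_{j-1}<n\le n_j$, both $n/n_j$ and $h_n/h$ equal $1+O(\delta)$. We pass from $z$ to a nearest net point by (1). This shows that, a.s. for large $n$,
$$\sum_ia_i\psi_{n,z}(u_i)\le(\tfrac23q_z)^{1/2}+C\sqrt\delta\qquad\text{for all }z\in A.$$
Let $\delta\downarrow0$ along a sequence, and apply the result to $-a_i$ as well.

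ii) Fix $u_1,\dots,u_m$, $\gamma>0$ and $\tau\in(0,1)$. Choose $\kappa\in(\tau^2/3,1/3)$, and put $N=\lceil n^\kappa\rceil$ and $h=h_n$. Since $A$ is connected, for large $n$ it contains points $x_1,\dots,x_N$ with $\|x_l-z\|=l/(N\log n)$. Thus $h\le\|x_l-z\|\le1/\log n$ and $\|x_l-x_{l'}\|\ge|l-l'|/(N\log n)$. Put
$$\xi_l=(\xi_{x_l,h,u_i})_{i\le m},\qquad Q_l=\{\xi_l\ne0\},\qquad Q_l'=Q_l\setminus\bigcup_{l'\ne l}Q_{l'}.$$

We first show that the sets $Q_l$ are almost disjoint. In the polar coordinates of Lemma 3.1, points of $Q_l$ satisfy $|1/t-y(x_l)^T\theta|\le Ch$. Hence $Q_l\cap Q_{l'}$ contains only directions with $|(y(x_l)-y(x_{l'}))^T\theta|\le Ch$. These form a set of spherical measure at most $Ch/\|x_l-x_{l'}\|$. The union $\Theta_l$ of these sets over $l'\neq l$ has measure at most $ChN\log^2n\to0$. By (4) and the integrability of $R$,
$$P_o(Q_l\setminus Q_l')\le Ch\int_{\Theta_l}R(\theta)\,d\theta=o(h)$$
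uniformly in $l$. Put $\xi_l'=\xi_l\chi_{Q_l'}$. By Bernstein's inequality, $\|\int(\xi_l-\xi_l')\,d(P_n-P_o)\|$ exceeds $\gamma h^2$ with probability at most $n^{-3}$ for large $n$. Thus, a.s. for large $n$, this happens for no $l$.

Let $\Pi$ be a Poisson process with intensity $nP_o$. The vectors $Y_l=(nh^2)^{-1}\int\xi_l'\,d(\Pi-nP_o)$ are independent, because the $Q_l'$ are disjoint. With $K=(k_z(u_i,u_j))_{i,j}$, relation (10) gives, uniformly in $l$,
$$\frac1{\log n}\log\mathbb E\,e^{(\log n)a^TY_l}=h^{-3}\int\big(e^{ha^T\xi_l'}-1-ha^T\xi_l'\big)\,dP_o\to\tfrac12a^TKa.$$
This limit is finite and differentiable everywhere. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), with speed $\log n$ and the least favourable $l$, therefore yields
$$P(\|Y_l-b\|<\gamma)\ge n^{-\iota(b)-o(1)},\qquad\iota(b)=\sup_a\big(a^Tb-\tfrac12a^TKa\big).$$
For $b=\tau(\psi(u_i))_{i\le m}$, Definition 5.1 gives $\iota(b)\le\tau^2/3<\kappa$. So the probability that no $Y_l$ is within $\gamma$ of $b$ is at most $\exp(-n^c)$.

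Conditionally on having $n$ points, $\Pi$ is distributed as $nP_n$. This condition has probability at least $1/(e\sqrt n)$, and $\sqrt n\exp(-n^c)$ is summable. Hence, a.s. for all large $n$, some $l$ satisfies $|\psi_{n,x_l}(u_i)-\tau\psi(u_i)|\le2\gamma$ for all $i$.

Finally let $\tau\uparrow1$ and $\gamma\downarrow0$, and let the $u_i$ exhaust a dense sequence. A diagonal choice and (11) give the assertion. ■

From now on we write $h=h_n$.

*Proof of Theorem 5.1.* The objectives are convex. So at every point of $A$ there is a direction $u$, feasible for $X$, with $D\mathbf f_o\,u<0$. In particular $A\subset Z$.

Choose $z\in A$ at which the restriction of $D\mathbf f_o$ to the directions of $\mathcal F$ has the largest rank. Fix such a direction $u$ at $z$. Since $\dim\mathcal F\geq3$, the restriction has a unit vector $v$ in its kernel. For a small $\beta>0$, to be chosen below, put
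$$\psi=-\big(2/(3\Lambda_z(\beta v))\big)^{1/2}k_z(\cdot,\beta v)\in\mathcal K_z.$$
Then $\psi(\beta v)=-c\sqrt\beta$. Take $z_n$ from Lemma 5.1 ii).

The rank is constant on $A$ near $z$, so there are $v_n\to v$, parallel to $\mathcal F$, with $D\mathbf f_o(z_n)v_n=0$. Also $\nabla g_o(z_n)^Tv_n=0$ for large $n$. Otherwise one of the directions $\pm v_n+\delta u$, with small $\delta>0$, would be feasible for $X$ and would decrease $g_o$ and both objectives at $z_n\in S_o$.

Let $0<\kappa\le\beta$, and let $x\in\Gamma_n$ satisfy $\|x-z_n\|\le\kappa h$. Put $x'=x+\beta hv_n+K\beta^2h^2u$, which lies in $X$ for large $n$. Expanding at $z_n$, we can fix $K$ and then $C$, independently of $\beta$ and $\kappa$, so that for large $n$
$$\mathbf f_o(x')-\mathbf f_o(x)\le-\beta^2h^2\mathbf 1,\qquad g_o(x')-g_o(x)\le C\beta^2h^2.$$
By (2), $\mathbf f_n(x')<\mathbf f_n(x)$. By (11),
$$g_n(x')-g_n(x)\le h^2\big(C\beta^2-c\sqrt\beta+C\sqrt\kappa+o(1)\big).$$
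Choose first $\beta$ and then $\kappa$ so small that the right-hand side is eventually negative. Then $x\notin S_n^W$. Hence $\operatorname{dist}(z_n,S_n^W)\ge\kappa h$ for large $n$. ■

*Proof of Theorem 5.2.* We proceed in five steps.

*Step 1: the curve $z(\cdot)$ is Lipschitz near $I$.* Let $w(z)$ be the weight proportional to $(\lambda_1(z),\lambda_2(z))$. By the rank condition, it is a Lipschitz function of $z$ on compact subarcs, with components bounded away from zero. For $x\in\Gamma_o$, convexity gives $\nabla g_o(z)^T(x-z)\le0$, and hence $w(z)^TD\mathbf f_o(z)(x-z)\ge0$. So $z=x_{w(z)}$.

For two such points $z,z'$ put $\delta=\mathbf f_o(z')-\mathbf f_o(z)$. By (G),
$$w(z)^T\delta\ge c_0\|z-z'\|^2,\qquad-w(z')^T\delta\ge c_0\|z-z'\|^2.$$
The signs imply $\|\delta\|\le C|\mu^T(z-z')|$. Adding the two inequalities gives $\|z-z'\|\le C\|\delta\|$. This proves the claim, and both parts of Lemma 5.1 apply to $A=z(I)$.

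*Step 2: limits of solutions.* Suppose that, along a subsequence, $x_n\in S_n$, $z_n\in A$, $z_n\to z$, $(x_n-z_n)/h\to v$ and $\psi_{n,z_n}\to\psi$.

By feasibility and (1), the derivatives of $g_o$ and of all $c^l$ at $z$ in direction $v$ are nonpositive. Suppose that one of them is negative. Up to scaling, the gradients of $g_o$ and of the components of $\mathbf F$ satisfy just one linear relation, and none of its coefficients vanishes. After deleting the constraint in question, the remaining gradients are therefore independent. So some direction $d$ strictly decreases all the remaining functions. For small $\gamma>0$ and large $n$, the point $x_n+\gamma hd$ lies in $\Gamma_n$ and improves both objectives, a contradiction. Thus all these derivatives vanish, and
$$w(z)^TD\mathbf f_o(z)v=0.$$
In particular, $v\in V_z$ if $\mu^Tv=0$ or if $D\mathbf f_o(z)v\le0$.

Now suppose that $v\in V_z$, and let $v'\in V_z$ and $\gamma>0$. We have $\mathbf F(z_n+hv')-\mathbf F(x_n)=o(h)$, and $D\mathbf F(z)$ is onto. By the inverse function theorem, there are points $x_n'=z_n+hv'+o(h)$ with $\mathbf F(x_n')=\mathbf F(x_n)-\gamma h^2\mathbf 1$. For large $n$ they lie in $X$, and $\mathbf f_n(x_n')<\mathbf f_n(x_n)$ by (2). Hence $g_n(x_n')>0$.

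The function $g_o+\lambda(z_n)^T\mathbf F$ is stationary at $z_n$. Its second-order expansion gives
$$0<g_n(x_n')-g_n(x_n)=h^2\big(J_\psi(v')-J_\psi(v)+\gamma\,\mathbf 1^T\lambda(z)+o(1)\big).$$
Letting $\gamma\downarrow0$, we see that $v$ minimizes $J_\psi$ on $V_z$.

*Step 3: the upper bound.* Let $x_n\in S_n$ with $\mu^Tx_n\in I$, and put $z_n=z(\mu^Tx_n)$. By Corollary 4.1 and Step 1, $\|x_n-z_n\|=O(h)$. By Lemma 5.1 i), every subsequence contains one as in Step 2, with $\psi\in\mathcal K_z$ and $\mu^Tv=0$. Thus $\|v\|\le\ell(z)$.

*Step 4: the lower bound.* Fix $z\in A$, $\psi\in\mathcal K_z$ and a minimizer $v$ of $J_\psi$ on $V_z$. We first make the minimizer unique. For $\tau\in(0,1)$, the function $\tau^2\psi(\cdot/\tau)$ lies in $\tau^{3/2}\mathcal K_z$, and $\bar v=\tau v$ is a corresponding minimizer. Let $(u_i)$ be dense in the unit ball around $\bar v$, and put
$$\psi_1=\sum_i2^{-i}\big(k_z(\cdot,u_i)-k_z(\cdot,\bar v)\big).$$
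A positive multiple of $\psi_1$ lies in $\mathcal K_z$, and
$$2(\psi_1(u)-\psi_1(\bar v))=\sum_i2^{-i}\big(\Lambda_z(u-\bar v)+\Lambda_z(\bar v-u_i)-\Lambda_z(u-u_i)\big).$$
All terms are nonnegative. For $u\ne\bar v$, those with $u_i$ close to an inner point of the segment $[\bar v,u]$ are positive. So for small $\gamma>0$, the function $\bar\psi=\tau^2\psi(\cdot/\tau)+\gamma\psi_1$ belongs to $\mathcal K_z$, and $\bar v$ is the only minimizer of $J_{\bar\psi}$ on $V_z$.

Take $z_n$ from Lemma 5.1 ii) for $\bar\psi$. By Proposition 4.1 iii), external stability and (2), there are $x_n\in S_n$ with
$$\mathbf f_o(x_n)\le\mathbf f_o(z_n)+o(h)\mathbf 1.$$
By Corollary 4.1, $x_n$ is within $O(h)$ of some $z_n'\in S_o$. Then $\mathbf f_o(z_n')-\mathbf f_o(z_n)\le O(h)\mathbf 1$, while the scalar product of this difference with $w(z_n)$ is nonnegative. So the difference is $O(h)$, and Step 1 gives $\|x_n-z_n\|=O(h)$.

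Every cluster point $v'$ of $(x_n-z_n)/h$ satisfies $D\mathbf f_o(z)v'\le0$. By Step 2, $v'=\bar v$. Consequently $\mu^T(x_n-z_n)=o(h)$ and $\|x_n-z(\mu^Tx_n)\|/h\to\tau\|v\|$.

Moreover, $\mu^Tx_n\in I$ for large $n$. If $\mu^Tz$ is an end point of $I$, this follows from $\|z_n-z\|\ge h$ and Step 1. A sequence of choices of $(z,\psi,v,\tau)$ approaching the supremum gives the lower bound.

*Step 5: the constant.* For $v\in V_z$ we have $v^T\nabla^2g_o(z)v\ge0$. Otherwise $z+tv$ would be a Slater point for small $t\neq0$, contradicting Proposition 4.1 i). So $H_z$ is uniformly positive definite on $V_z$. Since $|\psi(v)|\le C\|v\|^{1/2}$, minimizers of $J_\psi$ exist and are uniformly bounded.

We have $\dim V_z=\dim\mathcal F-2$. If $V_z=\{0\}$, then $\ell(z)=0$. Otherwise the function $\psi$ from the proof of Theorem 5.1 gives $J_\psi(\beta v)<0=J_\psi(0)$ for small $\beta$, so $\ell(z)>0$.

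Let $V_z$ be spanned by the unit vector $v$, and write $a=v^TH_zv$ and $\Lambda=\Lambda_z(v)$. Then $k_z(sv,tv)=\Lambda\min\{|s|,|t|\}$ if $st\ge0$, and it is zero otherwise. If $tv$ minimizes $J_\psi$, say with $t>0$, then $\psi(sv)-\psi(tv)\ge a(t^2-s^2)/2$. Integrating, and applying Definition 5.1 to Riemann sums, we obtain
$$\frac{at^3}3\le\int_0^t\big(\psi(sv)-\psi(tv)\big)\,ds\le\Big(\frac23\cdot\frac{\Lambda t^3}3\Big)^{1/2}.$$
Hence $t^3\le2\Lambda/a^2$. For $t^3=2\Lambda/a^2$, the function
$$\psi=\frac a\Lambda\int_0^t\big(k_z(\cdot,sv)-k_z(\cdot,tv)\big)\,ds$$
belongs to $\mathcal K_z$. The corresponding $J_\psi(sv)$ vanishes for $0\le s\le t$ and is positive elsewhere. So the bound is attained. ■

The hypotheses of both theorems can be checked at a single portfolio.

PROPOSITION 5.1 *Assume (G) and $p\ge3$. Suppose that the portfolio $x^-$ of least variance in $\Gamma_o$ is an inner point of $X$, and that $Bx^-$ is not a multiple of $\mu$. Then Theorem 5.1 applies. If $g_o$ is $C^2$ near $x^-$, there is $\gamma>0$ such that (N) holds, with $\mathcal F=X$, for all $I\subset(\mu^Tx^-,\mu^Tx^-+\gamma)$.*

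*Proof.* Near $x^-$ the matrix $D\mathbf f_o$ has rank two, so no point there is a weak solution of the problem without the shortfall constraint. A solution $x_w$ near $x^-$ therefore lies in $Z$. Since $\nabla g_o\ne0$ on $Z$, it satisfies $D\mathbf f_o(x_w)^Tw+\nu\nabla g_o(x_w)=0$ with $\nu>0$.

This relation determines $w$, so $x_w\ne x^-$ for $w\ne(0,1)^T$. Thus $S_o$ is a nontrivial curve starting at $x^-$. Its points other than the two ends have $w>0$, and both claims follow. ■

EXAMPLE 5.1 In Example 3.1 take $\mu=(1.47,1.48,1.49)^T$, $b=\mathbf 1$ and $\alpha=1/2$. Every fully invested portfolio is a Slater point, so $\eta$ is not exceptional and Proposition 4.2 a) applies. The vector $B(1,2,3)^T=\frac1{48}(97,98,99)^T$ is parallel to $\mu-b/2$ but not to $\mu$. Hence $x^-=(1,2,3)^T/11.8$, and Proposition 5.1 applies. So, a.s. for large $n$, the ratio $d_H(S_n,S_o)/h_n$ lies between two positive constants. Theorem 5.2 applies as well.

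EXAMPLE 5.2 The order in (9) is also attained by efficiency sets. In Example 5.1, let $z$ be the point chosen in the proof of Theorem 5.1. Add the tracking error $f_o^3(x)=(x-\bar x)^TB(x-\bar x)$ as a third objective, estimated with the sample covariance matrix. Choose $\bar x$ so that $\mu$, $Bz$ and $B\bar x$ are independent. The proof of Proposition 4.2 a), with $w_2+w_3$ in place of $w_2$, gives (G). So (9) holds.

In the proof of Theorem 5.1, choose the sign of $v$ so that $\nabla f_o^3(z)^Tv<0$. Then $x'$ improves the third objective too. The points $z_n$ remain solutions, being unique minimizers of weighted sums, and still $\operatorname{dist}(z_n,S_n)\ge\kappa h_n$.

Suppose that $x_n\in S_n$ and $\mathbf f_n(x_n)-\mathbf f_o(z_n)=o(h_n)$ along a subsequence. Every cluster point of $(x_n)$ lies in $\Gamma_o$ and has the value $\mathbf f_o(z)$, so $x_n\to z$. Since $\mathbf f_o$ is a local diffeomorphism at $z$, we get $\|x_n-z_n\|=o(h_n)$, a contradiction. Therefore $\liminf d_H(E_n,E_o)/h_n>0$ a.s.

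## 6. Conclusions

Under (A1) and (A2), the effect of an empirical probabilistic constraint is bounded by that of perturbations of the objectives of Lipschitz norm $O((\log n/n)^{1/3})$, plus a term of the same order. For this class of problems, the convergence theorems of Vogel (1999) thus become Hausdorff estimates, with or without convexity.

In the Markowitz model, under the hypotheses of Corollary 4.1 and outside finitely many levels, both errors are $O((\log n/n)^{1/3})$ a.s. When the constraint binds along an arc in a face of dimension at least three, neither the exponent nor the logarithm can be improved for the solution sets. Under (N), the largest error along the arc has an exact a.s. constant.

We have treated one constraint and independent observations. The constant of Theorem 5.2 refers to portfolios of equal expected return on a nondegenerate arc, and not to the Hausdorff distance of the whole sets. For efficiency sets, exactness was shown in an example with three objectives. No lower bound is claimed for efficiency sets with two objectives, or for normal returns.

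## References

BONNEL, H. and COLLONGE, J. (2014) Stochastic optimization over a Pareto set associated with a stochastic multi-objective optimization problem. *J. Optim. Theory Appl.*, **162**, 405-427.

BORELL, C. (1975) Convex set functions in $d$-space. *Period. Math. Hungar.*, **6**, 111-136.

BOUCHERON, S., BOUSQUET, O. and LUGOSI, G. (2005) Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, **9**, 323-375.

CANNARSA, P. and SINESTRARI, C. (2004) *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control.* Birkhäuser, Boston.

DEHEUVELS, P. and MASON, D.M. (1992) Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Ann. Probab.*, **20**, 1248-1287.

DEMBO, A. and ZEITOUNI, O. (1998) *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

DUROT, C., KULIKOV, V.N. and LOPUHAÄ, H.P. (2012) The limit distribution of the $L_\infty$-error of Grenander-type estimators. *Ann. Statist.*, **40**, 1578-1608.

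EKELAND, I. (1974) On the variational principle. *J. Math. Anal. Appl.*, **47**, 324-353.

FLIEGE, J. and XU, H. (2011) Stochastic multiobjective optimization: sample average approximation and applications. *J. Optim. Theory Appl.*, **151**, 135-162.

HENRION, R. and RÖMISCH, W. (2004) Hölder and Lipschitz stability of solution sets in programs with probabilistic constraints. *Math. Programming*, **100**, 589-611.

KIM, J. and POLLARD, D. (1990) Cube root asymptotics. *Ann. Statist.*, **18**, 191-219.

LAGOA, C.M., LI, X. and SZNAIER, M. (2005) Probabilistically constrained linear programs and risk-adjusted controller design. *SIAM J. Optim.*, **15**, 938-951.

NGUYEN, H.D., WESTERHOUT, J. and GUO, X. (2026) On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153.

SAWARAGI, Y., NAKAYAMA, H. and TANINO, T. (1985) *Theory of Multiobjective Optimization.* Academic Press, New York.

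VOGEL, S. (1999) Random approximations in multiobjective programming – with an application to portfolio optimization with shortfall constraints. *Control and Cybernetics*, **28**, No. 4.

VOGEL, S. (2017) Random approximations in multiobjective optimization. *Math. Programming*, **164**, 29-53.
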